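\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\begin{center}
\large
{\bf OPTIMAL CAUCHY RADIUS FOR MULTIPLES OF\\ SCALAR AND MATRIX POLYNOMIALS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the smallest Cauchy radius that can be reached with a polynomial multiplier of degree~$d$.
For a scalar polynomial of degree $n$, it is at most $1+5n/(d+1)$ times the largest modulus of the zeros,
and the best constant in place of $5$ tends to $2$ as $\min\{n,d\}\to\infty$.
For $m\times m$ matrix polynomials with nonsingular leading coefficient, and any matrix norm with $\|I\|=1$,
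the same holds with $mn$ and $d-(m-1)n$ in place of $n$ and $d$, provided that $d\ge (m-1)n$.
For each such matrix polynomial with a nonzero eigenvalue, the relative overestimation is $\kappa_\nu/d+o(1/d)$ as $d\to\infty$,
where $\kappa_\nu$ depends only on the size $\nu$ of the largest Jordan block of a dominant eigenvalue.
\vskip 0.15cm
{\bf AMS(MOS) subject classification :} 30C15, 47A56, 65F15
\end{abstract}

\section{Introduction}
\label{introduction}

Let $p(z)=\sum_{j=0}^n a_jz^j$ be a complex polynomial of degree $n\ge1$, and let $r[p]$ be the largest modulus of its zeros.
Cauchy~\cite{Cauchy} proved that $r[p]\le\rho[p]$, where the \emph{Cauchy radius} $\rho[p]$ is the positive root of
$|a_n|x^n=\sum_{j<n}|a_j|x^j$. The ratio $\rho[p]/r[p]$ can be as large as $(2^{1/n}-1)^{-1}\sim n/\log 2$, and no bound that uses only the
moduli of the coefficients has a better worst case (van der Sluis~\cite{Sluis}; see also~\cite{Batra}).
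Rahman and Schmeisser \cite[Theorem~8.3.1]{RS} brought the arguments of the coefficients into play by passing to a multiple of $p$: if $a_{n-k}$ is the
first nonzero coefficient after $a_n$, then multiplication by $a_nz^k-a_{n-k}$ does not increase the Cauchy radius.

For a matrix polynomial $P(z)=\sum_{j=0}^nA_jz^j$ with complex $m\times m$ coefficients and $A_n$ nonsingular, let $r[P]$ be the largest
modulus of the eigenvalues, i.e., of the zeros of $\det P$. Again $r[P]\le\rho[P]$ (\cite{BNS}, \cite{HT}, \cite{Melman_Pellet}),
where $\rho[P]$ is now the positive root of
\[
\|A_n^{-1}\|^{-1}x^n=\sum_{j<n}\|A_j\|x^j
\]
for a submultiplicative matrix norm. (We put $\rho[P]=0$ if $P=A_nz^n$.)
Melman extended the multiplier of~\cite{RS} to this setting in~\cite{Melman_RS}. In \cite[Theorem~2.1]{Melman} he found three further
multipliers $T$, of degree $2k$ or $k+\ell$, where $A_{n-k}$ and $A_{n-k-\ell}$ are the first two nonzero coefficients after $A_n$.
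They satisfy $\rho[TP]\le\rho[P]$ under commutativity and norm conditions on $A_n$, and they can be applied repeatedly.

These results do not say how much is gained. In fact, the zeros of a multiplier remain zeros of all later products, and for $(z-1)^n$ no number of
repetitions brings the radius below $n/\sqrt2$, although $r=1$ (Example~1). We therefore consider all multipliers of a given degree, and put
\begin{equation}
\label{rhod}
\rho_d[P]=\min\bigl\{\rho[TP]:\ \deg T=d,\ \text{$T$ has a nonsingular leading coefficient}\bigr\}.
\end{equation}
This bound on the eigenvalues is at least as good as every bound from \cite{Melman_RS}, \cite{Melman}, or \cite{RS} whose multipliers have total degree at most $d$.
Our main result, Theorem~\ref{main}, measures how close it is to $r[P]$, for any norm with $\|I\|=1$ and without commutativity assumptions. In the scalar case it gives
\[
r[p]\le\rho_d[p]\le\Bigl(1+\frac{5n}{d+1}\Bigr)r[p]
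\]
for all $n$ and $d$, and it shows that the best constant in place of $5$ tends to $2$ as $\min\{n,d\}\to\infty$.
The worst case for matrix polynomials turns out to be exactly the scalar worst case in degree $mn$ when $d\ge(m-1)n$, and to be infinite for smaller $d$.
For each individual $P$ with $r[P]>0$ we also find the limit of $d(\rho_d[P]/r[P]-1)$. It depends neither on the norm nor on $m$ or $n$.

That $\rho_d[p]\to r[p]$ is not new. Root squaring leads to the multiple $\prod_i(z^k-\lambda_i^k)$, of degree $N=kn$, of a polynomial with zeros $\lambda_i$.
Its Cauchy radius is at most $(2^{1/n}-1)^{-1/k}r[p]$, with equality for $(z-1)^n$. This is a relative error of about $(n\log n)/N$ when $n$ is large and $N\gg n\log n$,
which exceeds the optimal one by a factor of order $\log n$.
Other convergent bounds are those of Kalantari (\cite{Kalantari}, \cite{Jin}), and a related stability test appears in \cite{AC} and \cite{ACK}.
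Tur\'an's power sum method~\cite{Turan} approximates $r[p]$ with a relative error of order $n/N$ from $N\ge n$ power sums, but not by a Cauchy radius.
We know of no earlier determination of the sharp rate for multipliers.
Two of our tools are borrowed: Blaschke products as a means of estimating sums of moduli of coefficients (\cite{Nikolski}, \cite{SRW}), and the fact that
a weighted polynomial attains its maximum on a fixed interval~\cite{MS}. The estimates we need are proved below.

Section~\ref{matrixpolynomials} contains the results for matrix polynomials. The scalar estimates on which their uniform part rests are proved,
with an explicit least squares multiplier, in Section~\ref{scalarpolynomials}.

\section{Optimal Cauchy radius for matrix polynomials}
\label{matrixpolynomials}

Throughout, $\|\cdot\|$ is a submultiplicative norm with $\|I\|=1$, as is every induced norm.
For a monic $Q(z)=z^NI-\sum_{j<N}C_jz^j$ and $x>0$,
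\begin{equation}
\label{test}
\rho[Q]\le x\quad\Longleftrightarrow\quad\sum_{j<N}\|C_j\|x^{j-N}\le1 .
\end{equation}
If a matrix polynomial $Q$ has the nonsingular leading coefficient $B$, then $\rho[B^{-1}Q]\le\rho[Q]$ by submultiplicativity. Hence only monic products $TP$ matter
in~\eqref{rhod}, and the minimum is attained, since~\eqref{test} bounds their coefficients. Multiplying $T$ by $z$ shows that $\rho_d[P]$ is nonincreasing in~$d$.
Replacing $P$ by $A_n^{-1}P$ changes neither $r$ nor $\rho_d$, and replacing $P(z)$ by $c^{-n}P(cz)$ divides both by $|c|$.

Two more quantities are needed. We denote by $\nu=\nu[P]$ the largest order of a pole of $P(z)^{-1}$ on the circle $|z|=r[P]$. Equivalently, $\nu$ is the size of the largest Jordan
block of an eigenvalue of maximal modulus; for a scalar polynomial it is the largest multiplicity of a zero of maximal modulus.
For a complex polynomial $q$ and $0\le a\le\infty$, let
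\[
M_a(q)=\sup_{0\le t\le a}|q(t)|e^{-t},
\]
and let $\kappa_\nu$ be the smallest $a\ge0$ such that $M_a(q)=M_\infty(q)$ for all $q$ of degree less than $\nu$.
Lemma~\ref{kappa} shows that $\kappa_1=0$, $\kappa_2=1.278\ldots$, and $\kappa_\nu\le2(\nu-1)$.

\begin{theorem}
\label{main}
Let $P$ be an $m\times m$ matrix polynomial of degree $n\ge1$ with nonsingular leading coefficient, let $\|I\|=1$, and for $d\ge0$ set $D=d+1-(m-1)n$.
\newline{\bf (1)} If $D\ge1$, then
\[
r[P]\le\rho_d[P]\le\Bigl(1+\frac{5mn}{D}\Bigr)r[P].
\]
{\bf (2)} Let $W(m,n,d)$ be the supremum of $\rho_d[P]/r[P]$ over all such $P$ with $r[P]>0$. If $D\le0$, then $W(m,n,d)=\infty$.
If $D\ge1$, then $W(m,n,d)=W(1,mn,D-1)$, whatever the norm. If $h=\min\{mn,D\}\ge2$, then, with an absolute constant $K$,
\[
W(m,n,d)=1+\frac{2mn}{D}(1+\eta),\qquad -Kh^{-2/3}\le\eta\le K\Bigl(\frac{\log h}{h}\Bigr)^{2/3}.
\]
{\bf (3)} If $r[P]>0$ and $\nu=\nu[P]$, then
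\[
\lim_{d\to\infty}d\Bigl(\frac{\rho_d[P]}{r[P]}-1\Bigr)=\kappa_\nu .
\]
If, in addition, $\nu=1$ and only one eigenvalue has modulus $r[P]$, then $\rho_d[P]\to r[P]$ geometrically.
\end{theorem}

The proof uses two lemmas, as well as the scalar Theorem~\ref{scalar}, whose proof does not depend on Theorem~\ref{main}.
The inequality $\kappa_\nu\le2(\nu-1)$ in the first lemma is a known case of the results in~\cite{MS}.

\begin{lemma}
\label{kappa}
{\bf (a)} $\kappa_\nu$ exists and $\kappa_\nu\le2(\nu-1)$. Moreover, $\kappa_2$ is the root of $\kappa=1+e^{-\kappa}$.
\newline{\bf (b)} If $\tau>\kappa_\nu$, $\deg q<\nu$, and $|q(\tau)|e^{-\tau}=M_\tau(q)$, then $q=0$.
\end{lemma}

\noindent{\bf Proof.} (a) Clearly $\kappa_1=0$. Let $\deg q\le k=\nu-1$ with $k\ge1$, and put $t=k+k(w+w^{-1})/2$. The function $G(w)=q(t)w^{-k}e^{-k-k/w}$ is analytic for $|w|\ge1$,
including $\infty$. On $|w|=1$ we have $t\in[0,2k]$ and $|G(w)|=|q(t)|e^{-t}$, so that $|G|\le M_{2k}(q)$ for $|w|\ge1$. Every $t>2k$ corresponds to some $w=e^v$ with $v>0$, and then
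$|q(t)|e^{-t}=|G(w)|e^{k(v-\sinh v)}\le M_{2k}(q)$. Thus $a=2k$ has the required property, and a smallest such $a$ exists by continuity.

Let $\kappa=1+e^{-\kappa}$. For $0<b<\kappa-1$, the function $|t-b|e^{-t}$ attains its maximum on $[0,\infty)$ only at $t=b+1$, whence $\kappa_2\ge\kappa$. Conversely, if $\deg q\le1$ and $t\ge\kappa$, then
\[
|q(t)|\le\frac t\kappa|q(\kappa)|+\Bigl(\frac t\kappa-1\Bigr)|q(0)|\le M_\kappa(q)\,e^\kappa(1+t-\kappa)\le M_\kappa(q)\,e^t .
\]

(b) Put $M=M_\tau(q)=M_\infty(q)$, choose $\alpha>1$ with $\tau/\alpha>\kappa_\nu$, and let $\tilde q(t)=q(\alpha t)$. Then $|\tilde q(t)|e^{-t}\le Me^{(\alpha-1)t}$ for $t\ge0$, with equality at
$t=\tau/\alpha$. Hence $Me^{(\alpha-1)\tau/\alpha}\le M_\infty(\tilde q)=M_{\kappa_\nu}(\tilde q)\le Me^{(\alpha-1)\kappa_\nu}$, which forces $M=0$. \qed
\vskip 0.25cm

For a monic scalar polynomial $p$, let $U(p)$ be the space of sequences $u(j)=L(z^j)$, $j\ge0$, where $L$ is a linear functional on $\C[z]$ that vanishes on the multiples of $p$.
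These are the solutions of the linear recurrence with characteristic polynomial $p$.

\begin{lemma}
\label{dual}
Let $N\ge\deg p$, $x>0$, and $E\ge0$.
\newline{\bf (a)} If $|u(N)|x^{-N}\le\max_{j<N}|u(j)|x^{-j}$ for all $u\in U(p)$, then $p$ has a monic multiple $g$ of degree $N$ with $\rho[g]\le x$.
\newline{\bf (b)} If $|u(N)|^2\le E\sum_{j<N}|u(j)|^2$ for all $u\in U(p)$, then $p$ has a multiple $z^N-\sum_{j<N}c_jz^j$ with $\sum|c_j|^2\le E$.
\end{lemma}

\noindent{\bf Proof.} The map $(u(0),\dots,u(N-1))\mapsto u(N)$ is a linear functional on a subspace of $\C^N$. By the Hahn--Banach theorem it extends to a functional
$\sum_{j<N}c_ju(j)$ on $\C^N$ with $\sum|c_j|x^j\le x^N$ in case (a), and with $\sum|c_j|^2\le E$ in case (b). The polynomial $z^N-\sum c_jz^j$ is annihilated by every $L$ as above, so $p$ divides it. \qed
\vskip 0.25cm

\noindent{\bf Proof of Theorem~\ref{main}.}
We may assume that $P$ is monic, and we write $N=n+d$. Let $e_1,\dots,e_m$ be the unit vectors. The vector norm $|v|=\|ve_1^T\|$ satisfies $|Cv|\le\|C\||v|$ for all matrices $C$.

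Let $p_P$ be the monic least common denominator of the entries of $P(z)^{-1}$. It divides $\det P$, its zeros are the eigenvalues of $P$, and their multiplicities are the orders of
the poles of $P^{-1}$. If $g$ is a monic scalar multiple of $p_P$ of degree $N$, then $T=gP^{-1}$ is a monic matrix polynomial of degree $d$ with $TP=gI$. Therefore
\begin{equation}
\label{reduce}
\rho_d[P]\le\rho[g].
\end{equation}

\emph{Parts (1) and (2).} The inequality $r[P]\le\rho_d[P]$ holds because the eigenvalues of $P$ are eigenvalues of $TP$. The polynomial $\det P$ has degree $mn$, and $N-mn=D-1$. If $D\ge1$, then~\eqref{reduce} gives $\rho_d[P]\le\rho_{D-1}[\det P]$.
Part~(1) now follows from Theorem~\ref{scalar}(1), and we also obtain $W(m,n,d)\le W(1,mn,D-1)$.

For the opposite inequality, let $p$ be any monic scalar polynomial of degree $mn$ with $r[p]>0$. Factor it as $p=p_1\cdots p_m$, with each $p_i$ monic of degree $n$, and define for $c>0$
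\[
P_c=\diag(p_1,\dots,p_m)-c\sum_{i=1}^{m-1}e_ie_{i+1}^T,\qquad v_c=\sum_{i=1}^mc^{1-i}p_1\cdots p_{i-1}\,e_i .
\]
Then $r[P_c]=r[p]$, $P_cv_c=c^{1-m}p\,e_m$, and $v_c\to e_1$ coefficientwise as $c\to\infty$.
Suppose that $x=\liminf_{c\to\infty}\rho_d[P_c]$ is finite. Along a sequence $c\to\infty$ there are monic left multiples $Q_c$ of $P_c$, of degree $N$, with $\rho[Q_c]\to x$.
By~\eqref{test}, a subsequence converges to a monic $Q$ of degree $N$ with $\rho[Q]\le x$. The components of $Q_cv_c$ are divisible by $p$, and hence so are those of the limit $Qe_1$.
Choose a linear functional $f$ on $\C^m$ with $f(e_1)=1$ and $|f(v)|\le|v|/|e_1|$. Since $|f(Ce_1)|\le\|C\|$, the scalar polynomial $f(Q(z)e_1)$ is a monic multiple of $p$ of degree $N$
with Cauchy radius at most $x$. It follows that $N\ge mn$, i.e., $D\ge1$, and that $\rho_{D-1}[p]\le x$.
Thus $W(m,n,d)=\infty$ if $D\le0$, and $W(m,n,d)=W(1,mn,D-1)$ otherwise. The bounds on $\eta$ are those of Theorem~\ref{scalar}(2) and~(3).

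\emph{Part (3), lower bound.} After scaling, $r[P]=1$ and $P^{-1}$ has a pole of order $\nu$ at $z=1$. There is nothing to prove if $\kappa_\nu=0$, so let $0<\tau<\kappa_\nu$.
By the definition of $\kappa_\nu$, there are a polynomial $q$ of degree less than $\nu$ and $\tau'>\tau$ such that
\begin{equation}
\label{late}
|q(\tau')|e^{-\tau'}>M_\tau(q).
\end{equation}
Choose a vector $y$ for which $v(z)=(z-1)^\nu P(z)^{-1}y$, which is analytic near $1$, satisfies $v(1)\ne0$. For $0\le k<\nu$ and $j\ge0$, put
\[
u_k(j)=\Res_{z=1}\,z^j(z-1)^{\nu-1-k}P(z)^{-1}y=\binom jk v(1)+O\bigl((j+1)^{k-1}\bigr).
\]
If $Q=TP=z^NI-\sum_{i<N}C_iz^i$, then $QP^{-1}$ is a polynomial, so every $u_k$ satisfies
\begin{equation}
\label{recurrence}
u(j+N)=\sum_{i<N}C_i\,u(j+i)\qquad(j\ge0).
\end{equation}
Write $q(t)=\sum_kq_kt^k$ and let $u=\sum_kq_k\,k!\,(\tau/N)^ku_k$. Then $u$ satisfies~\eqref{recurrence}, and
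$u(j)=q(\tau j/N)v(1)+O(1/N)$ uniformly for $0\le j\le\tau'N/\tau$.
If $\rho[Q]\le e^{\tau/N}$, then~\eqref{test}, \eqref{recurrence}, and induction on $j$ yield
\[
|u(j)|e^{-\tau j/N}\le\max_{i<N}|u(i)|e^{-\tau i/N}\qquad(j\ge0).
\]
For $j=\lfloor\tau'N/\tau\rfloor$ and $N$ large, this contradicts~\eqref{late}. Hence $\rho_d[P]>e^{\tau/N}$ for all large $d$, and $\liminf d(\rho_d[P]-1)\ge\kappa_\nu$.

\emph{Part (3), upper bound.} Let $r[P]=1$ and $\tau>\kappa_\nu$. By~\eqref{reduce}, it suffices to verify the hypothesis of Lemma~\ref{dual}(a) for $p_P$ and $x=e^{\tau/N}$ when $N$ is large.
Suppose, on the contrary, that for infinitely many $N$ there is $u_N\in U(p_P)$ with
\begin{equation}
\label{bad}
|u_N(j)|e^{-\tau j/N}<|u_N(N)|e^{-\tau}\qquad(0\le j<N).
\end{equation}
Let $\omega_1,\dots,\omega_s$ be the distinct zeros of $p_P$ on the unit circle, and let $p_0$ be the monic factor of $p_P$ that carries the remaining zeros. We can write
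\[
u_N(j)=\sum_{i=1}^s\omega_i^{\,j-N}q_{i,N}(\tau j/N)+v_N(j),\qquad\deg q_{i,N}<\nu,\quad v_N\in U(p_0).
\]
The tuples $(q_{1,N},\dots,q_{s,N},v_N)$ are nonzero and lie in a fixed finite-dimensional space. After normalizing them and passing to a subsequence, we may assume that they converge to a
nonzero tuple $(q_1,\dots,q_s,v)$. Since the zeros of $p_0$ lie in the open unit disk, $v_N(j)\to0$ as $j\to\infty$, uniformly in $N$. In particular, $u_N(N)\to q(\tau)$, where $q=\sum_iq_i$.

For each $\varepsilon>0$, the integers $k$ with $\max_i|\omega_i^k-1|<\varepsilon$ form a set with bounded gaps. (The closure of the powers of $(\omega_1,\dots,\omega_s)$ is a compact group, and finitely
many translates of a neighborhood of the identity by such powers cover it.) Given $t\in(0,\tau)$, we can therefore choose integers $j_N$ with $\tau j_N/N\to t$ and $\omega_i^{\,j_N-N}\to1$ for all $i$. Then
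\begin{equation}
\label{limit}
u_N(j_N+k)\to\sum_{i=1}^s\omega_i^kq_i(t)\qquad\text{for each fixed }k\ge0 .
\end{equation}
With $k=0$, \eqref{bad} and~\eqref{limit} give $|q(t)|e^{-t}\le|q(\tau)|e^{-\tau}$ on $(0,\tau)$, so that $q=0$ by Lemma~\ref{kappa}(b).
Then $u_N(N)\to0$, and~\eqref{bad} implies that $\max_{j<N}|u_N(j)|\to0$. The right-hand side of~\eqref{limit} thus vanishes for $k=0,\dots,s-1$ and all $t\in(0,\tau)$.
This is a nonsingular Vandermonde system, so every $q_i$ is zero. Finally, $v(j)=\lim u_N(j)=0$ for each $j$. The limit tuple is zero, a contradiction.
Hence $\limsup d(\rho_d[P]-1)\le\kappa_\nu$.

\emph{Part (3), geometric convergence.} Here $p_P=(z-\lambda)p_0$ with $|\lambda|=1$, and the zeros of $p_0$ lie in $|z|<\xi$ for some $\xi\in(0,1)$.
The remainder $R$ of $z^{N-1}$ modulo $p_0$ has coefficients $O(\xi^N)$, and $g=(z-\lambda)(z^{N-1}-R)$ is a multiple of $p_P$. For $x\ge1$, the sum in~\eqref{test} for $g$ is at most
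$1/x+O(\xi^N)$. Therefore $\rho[g]\le1+O(\xi^N)$, and~\eqref{reduce} applies. \qed
\vskip 0.25cm

\noindent{\bf Remarks.}
\begin{itemize}
\item The theorem also holds for right multipliers. It suffices to transpose and to use the norm $X\mapsto\|X^T\|$.
\item Nothing is lost by requiring $\|I\|=1$. For any submultiplicative norm, $\max_{Y\ne0}\|XY\|/\|Y\|$ is a norm of $X$ of the required kind, and its Cauchy radii are no larger.
\item For fixed $x$, the sum in~\eqref{test} for a monic product $TP$ is a convex function of the coefficients of $T$. An optimal multiplier can thus be approximated by convex minimization and bisection on $x$,
without knowledge of the eigenvalues. This is more expensive than forming the multipliers of~\cite{Melman}.
\item Applying part (3) and Theorem~\ref{scalar}(3) to $(z-1)^\nu$ shows that $2\nu-O(\nu^{1/3})\le\kappa_\nu\le2\nu-2$.
\end{itemize}

The multipliers recommended in~\cite{Melman} are chosen so as to annihilate the coefficients that follow the leading one. The next theorem carries this out in every degree, and shows that the
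resulting radii converge, but more slowly than the optimal ones, by a factor of order $\log d$, when $\nu\ge2$. For scalar polynomials the construction is the repeated substitution used in \cite{AC} and \cite{ACK}.

\begin{theorem}
\label{quotient}
Let $P$ and the norm be as in Theorem~\ref{main}, and define $T_d$ and $R_d$ by $z^{n+d}I=T_dP+R_d$ with $\deg R_d<n$. Then $\rho[T_dP]\le\rho[P]$ for every $d\ge0$. If $r[P]>0$, then
\[
\frac{\rho[T_dP]}{r[P]}=1+\frac{(\nu-1)\log d+O(1)}{d}\qquad(d\to\infty).
\]
\end{theorem}

\noindent{\bf Proof.} Replacing $P$ by $A_n^{-1}P$ does not change $T_dP$ and does not increase $\rho[P]$, so let $P$ be monic. We may assume that $x=\rho[P]>0$.
For $R=\sum_jB_jz^j$, write $|R|_x=\sum_j\|B_j\|x^j$. We have $R_0=z^nI-P$ and $|R_0|_x=x^n$. If $L$ is the coefficient of $z^{n-1}$ in $R_d$, then $R_{d+1}=z(R_d-Lz^{n-1})+LR_0$, whence
\[
|R_{d+1}|_x\le x\bigl(|R_d|_x-\|L\|x^{n-1}\bigr)+\|L\|x^n=x|R_d|_x .
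\]
Thus $|R_d|_x\le x^{n+d}$, which is the first claim by~\eqref{test}.

Let $N=n+d$ and $r=r[P]>0$. The function $R_dP^{-1}=z^NP^{-1}-T_d$ vanishes at infinity, so it is the sum of the principal parts of $z^NP^{-1}$. Expanding $z^N$ at each pole shows that the coefficients of
these principal parts are $O(N^{\nu-1}r^N)$, and that the residue at a pole of order $\nu$ and modulus $r$ has exactly this order of magnitude. The map $R\mapsto RP^{-1}$ is linear and injective on the
finite-dimensional space $\deg R<n$, so $|R_d|_1$ also has the exact order $N^{\nu-1}r^N$. The number $x_d=\rho[T_dP]$ lies in $[r,\rho[P]]$ and satisfies $x_d^N=|R_d|_{x_d}$.
Hence $N\log(x_d/r)=(\nu-1)\log N+O(1)$. \qed
\vskip 0.25cm

When $A_n=I$, the uniqueness of the quotient shows that $T_k$ is the multiplier of \cite{Melman_RS} and \cite{RS}, and that $T_{k+\min\{k,\ell\}}$ is the multiplier recommended in~\cite{Melman}.
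Two examples illustrate the difference between these multipliers and the optimal ones.
\vskip 0.25cm

\noindent{\bf Example 1.} Let $p=(z-1)^n$ with $n\ge2$. The multiplier of~\cite{RS} is $z+n$, and those of~\cite{Melman} are
\[
z^2+nz-\tfrac12n(n-1),\qquad z^2+nz+n^2,\qquad z^2+nz+\tfrac12n(n+1).
\]
Each of the four has a zero of modulus at least $\sqrt{n(n+1)/2}$, so no recursion that begins with one of them yields a smaller radius than this. For $n=100$ the barrier exceeds $71$, whereas
Theorem~\ref{main} guarantees $\rho_{99}[p]\le6$ and $\rho_{999}[p]\le1.5$. For $n=2$, the recommended multiplier $z^2+2z+3$ gives $z^4-4z+3$, with Cauchy radius $1.784\ldots$, and the barrier is $\sqrt3$.
The multiplier $z^2+\frac23z+\frac13$, of the same degree, gives $z^4-\frac43z^3+\frac13$, with Cauchy radius $1.444\ldots$.
\vskip 0.25cm

\noindent{\bf Example 2.} Let $P(z)=zI-A$, where $A=\left(\begin{smallmatrix}1&c\\0&1\end{smallmatrix}\right)$ and $c>0$, and use the $1$-norm. Then $T_dP=z^{d+1}I-A^{d+1}$, whose Cauchy radius
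$(1+(d+1)c)^{1/(d+1)}$ is unbounded in $c$. By Theorem~\ref{main}, $\rho_d[P]\le1+10/d$ for all $c$ and all $d\ge1$, and $d(\rho_d[P]-1)\to1.278\ldots$ for each $c$.

\section{Optimal Cauchy radius for scalar polynomials}
\label{scalarpolynomials}

It remains to prove the scalar case of the estimates in Theorem~\ref{main}(1) and~(2).

\begin{theorem}
\label{scalar}
Let $p$ be a complex polynomial of degree $n\ge1$, let $d\ge0$, and set $D=d+1$ and $h=\min\{n,D\}$. There is an absolute constant $K$ such that the following holds.
\newline{\bf (1)} $\rho_d[p]\le(1+5n/D)\,r[p]$.
\newline{\bf (2)} If $h\ge2$, then $\displaystyle\rho_d[p]\le\Bigl(1+\frac{2n}{D}\Bigl(1+K\Bigl(\frac{\log h}{h}\Bigr)^{2/3}\Bigr)\Bigr)r[p]$.
\newline{\bf (3)} $\displaystyle\rho_d[(z-1)^n]\ge1+\frac{2n}{D}\bigl(1-Kh^{-2/3}\bigr)$.
\end{theorem}

For $x>0$, let $t_x$ be the monic polynomial of degree $d$ that minimizes
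\[
\int_0^{2\pi}\bigl|t_x(xe^{i\varphi})\,p(xe^{i\varphi})\bigr|^2\,d\varphi .
\]
It is the monic orthogonal polynomial for the weight $|p|^2$ on the circle $|z|=x$, and it is obtained from the coefficients of $p$ by linear least squares. The next lemma estimates the
coefficients of $t_xp$.

\begin{lemma}
\label{leastsquares}
Let $p$ be monic with $r[p]>0$, let $0<y<1$ and $0<\theta<1-y^2$, and put
\[
x=\Bigl(1+\frac{2n}{\theta D}\Bigr)r[p],\qquad H=\frac{nD}{n+\theta D},\qquad\Gamma=\exp\Bigl(-4Hy\Bigl(1-\frac{\theta}{1-y^2}\Bigr)\Bigr).
\]
Write $t_xp=z^N-\sum_{j<N}c_jz^j$, where $N=n+d$, and $\varepsilon=\bigl(\sum_{j<N}|c_j|^2x^{2(j-N)}\bigr)^{1/2}$. Then
\begin{equation}
\label{l2}
D\varepsilon^2\le\frac{H\Gamma}{1-\Gamma},
\end{equation}
and, for every positive integer $J$,
\begin{equation}
\label{l1}
\sum_{j<N}|c_j|x^{j-N}\le\sqrt J\,\varepsilon+2^{d-J}e^{3\theta D/4}\sqrt{\frac{1+\varepsilon^2}{3}} .
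\end{equation}
\end{lemma}

\noindent{\bf Proof.} Scale so that $x=1$. The zeros $\lambda_1,\dots,\lambda_n$ of $p$ then have modulus at most $r=\theta D/(\theta D+2n)$. Note that
\[
\Lambda:=\frac{1+r}{1-r}=1+\frac{\theta D}{n},\qquad H=\frac D\Lambda,\qquad nr\le\frac{\theta D}{2}.
\]
Define
\[
F(w)=\prod_{i=1}^n(1-\lambda_iw),\qquad F^*(w)=\prod_{i=1}^n(w-\bar\lambda_i),\qquad B(w)=\frac{F^*(w)}{F(w)}=\sum_{j\ge0}b_jw^j .
\]
The identity $|w-\bar\lambda|^2-|1-\lambda w|^2=(|w|^2-1)(1-|\lambda|^2)$, together with $1-|\lambda w|\le|1-\lambda w|\le1+|\lambda w|$, shows that $|B|=1$ on the unit circle and that, for $|w|=s>1$,
\begin{equation}
\label{blaschke}
\frac1{|B(w)|}\le\Bigl(\frac{1+rs}{s+r}\Bigr)^n\le1,\qquad\text{and}\qquad|B(w)|\le\Bigl(\frac{s-r}{1-rs}\Bigr)^n\quad\text{if }rs<1 .
\end{equation}

We begin with~\eqref{l2}. Let $\sigma=y/\Lambda$ and $s=(1+\sigma)/(1-\sigma)$. Then $rs<1$, and $\beta:=(s-r)/(1-rs)$ equals $(1+y)/(1-y)$. Put $\gamma=\beta^ns^{-(N+1)}$.
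Since $N+1=n+D$, $n(y-\sigma)=\theta D\sigma$, and $D\sigma=Hy$, we have
\[
\log\gamma=2n(\artanh y-\artanh\sigma)-2D\artanh\sigma\le\frac{2n(y-\sigma)}{1-y^2}-2D\sigma=\tfrac12\log\Gamma .
\]
Thus $\gamma^2\le\Gamma<1$.

Let $u\in U(p)$ and $S=\sum_{j\ge0}|u(j)|^2$. The generating function of $u$ is $G/F$ for a polynomial $G$ of degree less than $n$. Consequently,
\begin{equation}
\label{factor}
\sum_{j\ge0}u(j)w^j=B(w)\,\frac{G(w)}{F^*(w)}=B(w)\sum_{k\ge1}\xi_kw^{-k}\qquad(r<|w|<1/r)
\end{equation}
for certain numbers $\xi_k$, and Parseval's identity on the unit circle gives $\sum|\xi_k|^2=S$. On the circle $|w|=s$ it gives, with~\eqref{blaschke},
$\sum_j|u(j)|^2s^{2j}\le\beta^{2n}s^{-2}S$. Hence $\sum_{j\ge N}|u(j)|^2\le\gamma^2S$, so that
\begin{equation}
\label{head}
S\le\frac1{1-\gamma^2}\sum_{j<N}|u(j)|^2 .
\end{equation}
Comparing coefficients in~\eqref{factor}, we also find $u(N)=\sum_{k\ge1}\xi_kb_{N+k}$, and therefore
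\begin{equation}
\label{value}
|u(N)|^2\le S\sum_{j>N}|b_j|^2 .
\end{equation}
To estimate the last sum, consider $X=\log|B|^2$ on $|w|=s$. It takes values in $[0,2n\log\beta]$ by~\eqref{blaschke}, and its mean is $2n\log s$ by Jensen's formula. By convexity,
$e^X-1\le(\beta^{2n}-1)X/(2n\log\beta)$. Taking means and using $\sum|b_j|^2=1$, we obtain
\[
\sum_{j\ge0}|b_j|^2(s^{2j}-1)\le(\beta^{2n}-1)\frac{\log s}{\log\beta}\le\frac{\beta^{2n}-1}{\Lambda},
\]
because $\artanh(y/\Lambda)\le(\artanh y)/\Lambda$. Since $\gamma<1$, it follows that
\[
\sum_{j>N}|b_j|^2\le\frac{\beta^{2n}-1}{\Lambda(s^{2N+2}-1)}\le\frac{\gamma^2}{\Lambda}.
\]
Together with~\eqref{head} and~\eqref{value}, this is the hypothesis of Lemma~\ref{dual}(b) with $E=\gamma^2/(\Lambda(1-\gamma^2))$. The minimality of $t_x$ gives $\varepsilon^2\le E$, which implies~\eqref{l2}.

For~\eqref{l1}, let $\tilde t(w)=w^dt_x(1/w)$, so that $\tilde tF=1-\sum_{k=1}^Nc_{N-k}w^k$. The polynomial $\tilde tF^*$ has degree at most $N$ and the same modulus as $\tilde tF$ on the unit circle.
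Its mean square on $|w|=2$ is thus at most $4^N(1+\varepsilon^2)$. As $\tilde tF=\tilde tF^*/B$, the first inequality in~\eqref{blaschke}, with $s=2$, yields
\[
\Bigl(\sum_{k=1}^N|c_{N-k}|^24^k\Bigr)^{1/2}\le2^N\Bigl(\frac{1+2r}{2+r}\Bigr)^n\sqrt{1+\varepsilon^2}
=2^d\Bigl(1+\frac{3r}{2+r}\Bigr)^n\sqrt{1+\varepsilon^2}\le2^de^{3\theta D/4}\sqrt{1+\varepsilon^2}.
\]
Now split $\sum_k|c_{N-k}|$ into the terms with $k\le J$ and those with $k>J$, and apply the Cauchy--Schwarz inequality to each part, using $\sum_{k>J}4^{-k}=4^{-J}/3$. \qed
\vskip 0.25cm

\noindent{\bf Proof of Theorem~\ref{scalar}.}
We may assume that $p$ is monic and that $r=r[p]>0$.

(1) If $n=1$, then $\rho[p]=r$. For any $n$, the inequalities $|a_{n-k}|\le\binom nkr^k$ give $\rho[p]\le r/(2^{1/n}-1)\le nr/\log2<5nr/3$, which settles the case $D\le3$.
Let $n\ge2$ and $D\ge4$, and apply Lemma~\ref{leastsquares} with $y=1/2$, any $\theta\in(0,2/5]$, and $J=2D$. Then $1/H=1/D+\theta/n\le9/20$ and $\Gamma\le e^{-14H/15}$.
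The function $H/(e^{14H/15}-1)$ is decreasing, so~\eqref{l2} gives
\[
D\varepsilon^2\le\frac{20/9}{e^{56/27}-1}<0.32,\qquad\varepsilon^2<0.08 .
\]
The right-hand side of~\eqref{l1} is therefore at most
\[
\sqrt{0.64}+\frac12\Bigl(\frac{e^{0.3}}2\Bigr)^D\sqrt{0.36}<0.8+0.07<1 .
\]
By~\eqref{test}, $\rho[t_xp]\le x$. The choice $\theta=2/5$ corresponds to $x=(1+5n/D)r$.

(2) In view of (1), it suffices to consider $h$ larger than an absolute constant. Take
\[
y=\Bigl(\frac{\log h}{2h}\Bigr)^{1/3},\qquad\theta=1-3y^2\ge\frac12,\qquad J=3D .
\]
Then $h/2\le H\le2h$ and $1-\theta/(1-y^2)\ge2y^2$, so that $\Gamma\le e^{-4hy^3}=h^{-2}$ and $D\varepsilon^2\le2h/(h^2-1)$. The right-hand side of~\eqref{l1} is at most
\[
\sqrt{\frac{6h}{h^2-1}}+\Bigl(\frac{e^{3/4}}4\Bigr)^h\sqrt{1+\varepsilon^2},
\]
which is less than $1$ for large $h$. Hence $\rho_d[p]\le(1+2n/(\theta D))r$, and $1/\theta\le1+6y^2$.

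(3) Since $\rho_d[(z-1)^n]\ge1$, we may again assume that $h$ is large. Let $g$ be a monic multiple of $(z-1)^n$ of degree $N=n+d$, and let $x>\rho[g]$. Then $x>1$, and
\[
V(w):=\Bigl(\frac wx\Bigr)^Ng\Bigl(\frac xw\Bigr)=\Bigl(1-\frac wx\Bigr)^n\prod_{k=1}^d(1-\zeta_kw)\qquad\text{with }|\zeta_k|<1 .
\]
By~\eqref{test}, $|V(w)-1|\le1$ for $|w|\le1$, and $V$ has no zeros there. Its principal argument thus lies in $(-\pi/2,\pi/2)$, and by continuity from $w=0$ it is the sum of the principal arguments of the linear factors.
As in the usual proof of the Erd\H{o}s--Lax inequality, we use
\[
\frac{d}{d\varphi}\arg(1-\zeta e^{i\varphi})=1-\operatorname{Re}\frac1{1-\zeta e^{i\varphi}}<\frac12\qquad(|\zeta|<1).
\]
For $0<\varphi<\pi$, this gives
\[
-\pi<\arg V(e^{i\varphi})-\arg V(e^{-i\varphi})\le-2n\arctan\frac{\sin\varphi}{x-\cos\varphi}+D\varphi .
\]
Hence $x>\cos\varphi+\sin\varphi\cot\psi$ whenever $\psi:=(\pi+D\varphi)/(2n)<\pi/2$. Let $\delta=h^{-1/3}$ and $\varphi=2\delta h/D$. Then $\varphi\le2\delta$ and $\psi=(\delta h+\pi/2)/n\le3\delta$, so that, with absolute implied constants,
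\[
x-1>\frac\varphi\psi\Bigl(\frac{\sin\varphi}{\varphi}\,\psi\cot\psi-\frac{\varphi\psi}2\Bigr)=\frac{2n}{D}\cdot\frac{h^{2/3}}{h^{2/3}+\pi/2}\,\bigl(1-O(\delta^2)\bigr)=\frac{2n}D\bigl(1-O(h^{-2/3})\bigr).
\]
Letting $x$ decrease to $\rho[g]$ completes the proof. \qed
\vskip 0.25cm

\noindent{\bf Remarks.}
\begin{itemize}
\item For $n\ge2$ and $d\ge3$, the proof of (1) shows that $\rho[t_xp]\le x$ for every $x\ge(1+5n/D)r[p]$. Since $\rho[t_xp]$ bounds the zeros for every $x>0$, one can search over $x$ without knowing $r[p]$.
\item The constant $5$ is not claimed to be optimal. By (3), no constant below $2$ is valid for all $n$ and $d$. We do not know whether $2$ itself is.
\end{itemize}

\end{document}
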